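# The Price of Noisy Rollouts: Optimal Budgets for Distributionally Robust Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that hedges over a library of opponent models must compute a worst-case expected cost over a divergence ball around its belief. The FormulaZero analysis shows that, for a fixed $\chi^2$ ball, $N$ exact cost evaluations give error $O(\sqrt{\log N/N})$. Each cost is itself an expectation, however, and a simulator only samples it. We determine, up to constants, the worst-case number of bounded rollouts needed for small error $\epsilon$ under the power divergences $\phi(t)=t^k-1$. The constants are uniform for $k$ in a compact subset of $(1,\infty)$ and for radii bounded away from zero. Rollout noise multiplies the optimal budget by $\min\{\log(1/\epsilon),1/|k-2|\}$, so $\chi^2$ is the only member of the family with an unbounded overhead. For $\chi^2$ at fixed radius and confidence, the optimal error has order $1/\sqrt N$ with exact evaluations, $\sqrt{\log N/N}$ with adaptive rollouts, and $\log N/\sqrt N$ with rollouts scheduled in advance.

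## 1 Introduction

An autonomous racecar has a fraction of a second to score its plans against an opponent whose policy it does not know. In FormulaZero, Sinha et al. [1] keep a belief over a library of prototype opponents and score a plan by its worst expected cost over nearby beliefs. Evaluating the whole library is too slow, so they sample $N$ prototypes. Their Proposition 1 bounds the resulting error by $O(\sqrt{\log N/N})$ for a fixed $\chi^2$ ball, and their supporting lemma covers $\phi(t)=t^k-1$ for $k\ge2$.

That analysis treats the cost against a prototype as known once the prototype is drawn. The cost is defined as an expectation over a stochastic future, and resolving each of $\epsilon^{-2}$ sampled costs to accuracy $\epsilon$ takes about $\epsilon^{-4}$ rollouts. We ask how far the guarantee can be improved, both when evaluations are exact and when every rollout is counted.

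**Problem:** There are $d$ prototypes and a known belief $w$, a probability vector with positive entries. Prototype $i$ has an unknown rollout distribution on $[-1,1]$ with mean $c_i$. For $k>1$ and $\rho>0$, the robust cost is

$$R=\max\Big\{\sum_i q_ic_i:\ q\ge0,\ \sum_iq_i=1,\ \sum_i w_i(q_i/w_i)^k\le1+\rho\Big\}.\tag{1}$$

The $\chi^2$ ball is the case $k=2$. We compare three kinds of access.

- *Exact:* an adaptively chosen query $i$ returns $c_i$.
- *Rollout:* an adaptively chosen query $i$ returns a fresh independent rollout of prototype $i$.
- *Parallel:* queries return rollouts, but all are chosen before any answer is seen.

Let $N_{\rm ex}$, $N_{\rm roll}$ and $N_{\rm par}$ be the corresponding optimal budgets. Each is the least $N$ such that, for every $d$ and $w$, some randomized algorithm with at most $N$ queries estimates $R$ within $\epsilon$ with probability at least $1-\delta$, whatever the rollout distributions.

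Throughout, we fix $b\ge2$ and assume

$$1+1/b\le k\le b,\qquad \rho\ge1/b,\qquad 0<\delta\le1/10,\qquad 0<\epsilon\le\epsilon_0(b),\tag{2}$$

where $\epsilon_0(b)>0$ is sufficiently small. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $b$. We write $a=k/(k-1)$ and $M=(1+\rho)^{a-1}$.

**Contributions:** We give (i) a lower bound for every adaptive use of a simulator, (ii) an estimator that matches it, and (iii) matching bounds for exact evaluations and for parallel $\chi^2$ rollouts. Together they yield two theorems.

**Theorem 1.** *Under (2), with $1/0=\infty$,*

$$N_{\rm ex}\asymp\frac{M\log(1/\delta)}{\epsilon^{\max\{2,a\}}},\qquad N_{\rm roll}\asymp N_{\rm ex}\cdot\min\Big\{\log\frac1\epsilon,\ \frac1{|k-2|}\Big\}.$$

**Theorem 2.** *Under (2), if $k=2$ and $\rho\le1/\epsilon$, then*

$$N_{\rm par}\asymp\frac{(1+\rho)\log^2(1/\epsilon)\log(1/\delta)}{\epsilon^2}.$$

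The logarithm in the rate of [1] can therefore be removed when evaluations are exact. Alternatively, one can keep that rate and replace every exact evaluation by a single noisy rollout. For $\chi^2$, no algorithm makes both improvements at once. For each fixed $k>2$, both are possible.

The upper bounds use $w$ only by sampling from it. The lower bounds hold for the uniform belief once $d$ exceeds a constant multiple of $N_{\rm ex}$. Section 2 presents the lower bounds and Section 3 the estimator. Technical proofs are in the appendices.

### 1.1 Related work

With exact i.i.d. losses, Duchi and Namkoong [2] identify the rate $N^{-1/\max\{2,a\}}$ for power divergences up to logarithmic factors. Levy et al. [3] bound the bias of the empirical $\chi^2$ cost by $O(\sqrt{(1+\rho)\log N/N})$. The exponent in $N_{\rm ex}$ is thus known, and we prove the sharp form as a baseline. Duchi, Hashimoto and Namkoong [4] study robust functionals of conditional risks, including estimation by averaging replicated labels. Our bounds range over all allocations of the replicates.

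Estimating (1) from rollouts is a nested simulation problem [5]. Giles and Haji-Ali [6] combine multilevel Monte Carlo with the adaptive inner sampling of [7]. Under density and moment assumptions, they obtain cost $O(\epsilon^{-2}\log^2(1/\epsilon))$ for loss probabilities and $O(\epsilon^{-2})$ for conditional value-at-risk. Wang et al. [8] compare adaptive and nonadaptive estimation of several functionals of a distribution of arm means. A recent preprint [9] exhibits two convex penalties whose adaptive costs differ by a factor $\log\log(1/\epsilon)$.

We assume no regularity of the distribution of the $c_i$. Nor does our logarithm come from a rough outer function. The $\chi^2$ dual involves $(c-\eta)_+^2$, which has a Lipschitz derivative. The difficulty is that the dual takes the square root of its expectation.

Our hard instances are the coin mixtures of Malloy, Tang and Nowak [10] and Jamieson, Haas and Recht [11]. Finding a coin of bias $\Delta$ and frequency $p$ takes $\Omega(1/(p\Delta^2))$ flips [10], and a fixed number of flips per coin loses a further logarithm [11]. We show that, for the testing problem we need, the costs of different biases add up even under adaptive sampling.

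The estimator uses two standard devices, unbiased antithetic multilevel estimation [12] and Russian roulette [13]. Spreading work over dyadic scales is in the spirit of Levin's work-investment strategy [14]. The outer search follows the quartile method of Agarwal et al. [15]. Carpentier et al. [16] have already shown that one-dimensional noisy convex minimization needs no logarithmic loss. We prove the version we use because our evaluations are guaranteed only near the minimum.

## 2 Lower bounds from rare opponents

We use the standard dual form of (1) ([2, Lemma 1]; see also [1, Appendix B.3]):

$$R=\inf_{\eta\in\mathbb R}\Big\{\eta+\big(M\,\mathbb E(c_I-\eta)_+^a\big)^{1/a}\Big\},\qquad I\sim w.\tag{3}$$

Both bounds on $N_{\rm roll}$ are governed by the sum

$$\Xi(\epsilon)=\sum_{0\le\ell\le\log_2(1/\epsilon)}2^{\ell(a-2)}.$$

Since $|a-2|\asymp|k-2|$, summing the geometric series gives

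$$\epsilon^{-2}\,\Xi(\epsilon)\asymp\epsilon^{-\max\{2,a\}}\min\{\log(1/\epsilon),1/|k-2|\}.\tag{4}$$

Also $\Xi(\epsilon/2)=1+2^{a-2}\Xi(\epsilon)$, so changing $\epsilon$ by a constant factor changes $\Xi$ by at most a constant factor.

### 2.1 Hiding the scale

Take $w$ uniform and let all rollouts be $\pm1$. In the null instance every prototype has mean zero, so $R=0$. In alternative $\ell$, each prototype independently has mean $\Delta_\ell$ with probability $p_\ell$, and mean zero otherwise. Let $P_\varnothing$ and $P_\ell$ be the resulting laws of an algorithm's transcript, including its random bits.

The robust cost can be raised by many slightly dangerous opponents or by a few very dangerous ones. An algorithm must pay separately to exclude each possibility.

**Proposition 3 (Information budget).** *Let $\Delta_\ell=2^\ell\Delta_0\in(0,1/4]$ and $p_\ell\in(0,1/2]$ for $0\le\ell\le K$, with $\sum_\ell p_\ell\le1$. Every algorithm that makes at most $N$ adaptive rollouts satisfies*

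$$\sum_{\ell=0}^K\frac{\mathrm{KL}(P_\varnothing\|P_\ell)}{p_\ell\Delta_\ell^2}\le88N.$$

The proof is in Appendix A.1. To choose the parameters, let $g(p)$ be the robust cost when $c_i=1$ on belief mass $p$ and $c_i=0$ elsewhere. Put $\mu=(\rho/(1+\rho))^{1/k}\asymp1$.

**Lemma 1.** *The function $g$ is nondecreasing, $g(1/M)=1$, and $\mu(Mp)^{1/a}\le g(p)\le(Mp)^{1/a}$ for $0<p\le1/M$.*

The proof is in Appendix A.2. We also use a consequence of data processing. If $P(E)\ge1-2\delta$ and $P'(E)\le2\delta$ for some event $E$, then

$$\mathrm{KL}(P\|P')\ge(1-4\delta)\log\frac{1-2\delta}{2\delta}\ge\frac14\log\frac1\delta.\tag{5}$$

**The lower bound on $N_{\rm roll}$:** Set

$$\Delta_0=12\epsilon/\mu,\qquad K=\Big\lfloor\log_2\frac1{4\Delta_0}\Big\rfloor,\qquad p_\ell=\frac{2^{-\ell a}}{2M}.\tag{6}$$

These satisfy the hypotheses of Proposition 3, and $p_K\gtrsim\epsilon^a/M$. Take $d\ge8\log(1/\delta)/p_K$. By Chernoff's bound, with probability at least $1-\delta$, alternative $\ell$ gives mean $\Delta_\ell$ to at least a fraction $p_\ell/2$ of the library. In that case

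$$R\ge\Delta_\ell\, g(p_\ell/2)\ge\mu4^{-1/a}\Delta_0\ge3\epsilon.$$

For a correct algorithm, (5) therefore applies to $P_\varnothing$ and every $P_\ell$, with $E=\{\text{output}\le\epsilon\}$. Proposition 3 gives

$$N\gtrsim\log\frac1\delta\sum_\ell\frac1{p_\ell\Delta_\ell^2}=\frac{2M\,\Xi(4\Delta_0)}{\Delta_0^2}\log\frac1\delta\asymp\frac{M\,\Xi(\epsilon)}{\epsilon^2}\log\frac1\delta.\tag{7}$$

The argument only distinguishes $R=0$ from $R\ge3\epsilon$. It therefore also applies to a planner that must choose between this plan and one of known cost $3\epsilon/2$.

### 2.2 Exact and parallel queries

Exact evaluations reveal a dangerous opponent at once. A parallel algorithm is worse off than an adaptive one, because it cannot abandon a prototype that looks harmless.

**Proposition 4.** *Under (2), $N_{\rm ex}\gtrsim M\epsilon^{-\max\{2,a\}}\log(1/\delta)$. If $k=2$, then also $N_{\rm par}\gtrsim M\epsilon^{-2}\log^2(1/\epsilon)\log(1/\delta)$.*

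The proof is in Appendix A.3.

## 3 Estimation with rollout budgets

We minimize a slightly perturbed version of (3). A *draw* consists of a prototype $I\sim w$ and an independent offset $\xi$ uniform on $[0,\epsilon]$. We add $\xi$ to every rollout of that draw. Its mean $X=c_I+\xi$ lies in $[-1,2]$ and has density at most $1/\epsilon$. Define

$$S(\eta)=\big(M\,\mathbb E(X-\eta)_+^a\big)^{1/a},\qquad G(\eta)=\eta+S(\eta),\qquad G^*=\inf_\eta G(\eta).$$

The function $G$ is convex, and (3) gives $R\le G^*\le R+\epsilon$.

Let $\kappa=M^{1/a}$ and $B=3+3/(\kappa-1)\asymp1$. We have $G(\eta)=\eta$ for $\eta\ge2$, and $G(\eta)\ge\eta+\kappa(-1-\eta)\ge2$ for $\eta\le2-B$. Hence $[2-B,2]$ contains a minimizer. On this interval,

$$|X-\eta|\le B,\qquad S(\eta)\le\kappa B,\qquad G(\eta)-G^*\le3\kappa+3\le2\kappa B.\tag{8}$$

### 3.1 Estimating one scale

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\psi(u)=u_+^a(\sigma(u)-\sigma(u/2))$. Then $\psi$ is nonnegative and supported on $[1,4]$, with $|\psi|,|\psi''|\lesssim1$. For every $s>0$, telescoping gives

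$$x_+^a=\sum_{\Delta\in\{2^\ell s:\ \ell\in\mathbb Z\}}\Delta^a\,\psi(x/\Delta).\tag{9}$$

We estimate one term $f(x)=\psi(x/\Delta)$ from i.i.d. samples with mean $x$. Write $T=[\Delta,4\Delta]$, and let $J\ge1$ be an integer that controls the noise from means outside $T$.

**Unbiased estimation:** Following [12], let $m=\lceil512J/\Delta^2\rceil$ and draw a level $L\ge1$ with probabilities $\pi_l\propto2^{-3l/2}$. Let $\bar Y$ be an average of $m$ samples. Let $Y'$ and $Y''$ each be an average of $2^{L-1}m$ further samples. Set

$$V=f(\bar Y)+\frac1{\pi_L}\Big[f\Big(\frac{Y'+Y''}2\Big)-\frac{f(Y')+f(Y'')}2\Big].\tag{10}$$

**Screening:** Computing $V$ for every draw would waste a factor $J$, so we first discard most draws whose mean is far from $T$. A *test $(r,n)$* averages $\lceil10n/r^2\rceil$ fresh samples. It raises an alarm if the average is more than $2r$ from $T$. Put $r_i=2^i\Delta/4$.

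> **Algorithm 1: Screened estimate at scale $\Delta$**
>
> 1. Set $W=1$.
> 2. Run the tests $(r_i,i)$ for all $i\ge1$ with $r_i\le B$, in decreasing order of $i$. Then run the tests $(r_0,n)$ for $n=1,\dots,J$.
> 3. At each alarm, stop and return $U=0$ with probability $31/32$. Otherwise multiply $W$ by $32$ and continue.
> 4. After the last test, compute $V$ from fresh samples and return $U=WV$.

**Proposition 5 (One scale).** *Suppose the samples lie in an interval of length $2$, $|x|\le B$ and $0<\Delta\le B$. Then $U$ and $V$ both have mean $\psi(x/\Delta)$ and second moment $\lesssim\mathbf 1\{x\ge\Delta/4\}+e^{-J}$. The expected number of samples is $\lesssim J/\Delta^2$ for $V$. For $U$ it is*

$$\lesssim\Delta^{-2}\Big[(1+|x|/\Delta)^{-3/2}+J^2\,\mathbf 1\{\Delta/4\le x\le5\Delta\}\Big].$$

The proof is in Appendix B.1.

### 3.2 Combining the scales

We now estimate $S(\eta)$ to accuracy $\gamma$, given a rough value $s$. Call $(\eta,\gamma,s)$ *admissible* if $\eta\in[2-B,2]$, $\gamma\ge\epsilon$, and

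$$G(\eta)-G^*\le30\gamma,\qquad \max\{S(\eta),\gamma\}\le s\le5\max\{S(\eta),\gamma\}.$$

An *evaluator of cost $A$* takes such a triple and returns $\hat S\ge0$. On admissible input it must satisfy $|\hat S-S(\eta)|\le\gamma$ with probability at least $9/10$, and make $\lesssim A\epsilon/\gamma$ queries in expectation.

**Proposition 6 (Evaluators).** *Under (2), there are:*

1. *a rollout evaluator of cost $M\epsilon^{-2}\Xi(\epsilon)$;*
2. *an exact evaluator of cost $M\epsilon^{-\max\{2,a\}}$;*
3. *for $k=2$, a rollout evaluator of cost $M\epsilon^{-2}\log^2(M/\epsilon)$ whose queries depend only on $\gamma$ and its own random bits.*

The proof is in Appendix B.2. Near-optimality of $\eta$ limits the mass that can lie just above $\eta$, which gives the sharp dependence on $\rho$.

### 3.3 Searching for the threshold

Let $\gamma_j=2^j\epsilon$, and let $j_{\max}$ be the least $j$ with $\gamma_j\ge2\kappa B$. A *call at level $j$* takes the median of $O(j+1)$ independent runs of the evaluator at accuracy $\gamma_j$. We use enough runs that, on admissible input, its error exceeds $\gamma_j$ with probability at most $10^{-4}2^{-j}$.

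> **Algorithm 2: Threshold search**
>
> Start from the interval $[2-B,2]$. In each epoch, let $\eta_1<\eta_2<\eta_3$ be the quartile points of the current interval. For $j=j_{\max},\dots,0$:
>
> 1. Make a level-$j$ call at each $\eta_i$. Use $s=\gamma_j$ if $j=j_{\max}$, and otherwise the previous estimate of $S(\eta_i)$ plus $2\gamma_j$. Add $\eta_i$ to the result to obtain $\hat G_i$.
> 2. If $\hat G_1-\hat G_2\ge3\gamma_j$, delete the left quarter of the interval and start a new epoch.
> 3. Otherwise, if $\hat G_3-\hat G_2\ge3\gamma_j$, delete the right quarter and start a new epoch.
>
> If level $0$ deletes nothing, return $\hat G_2$. Abort if the total number of calls at some level $j$ would exceed $81(j+1)$.

**Proposition 7 (Search).** *Given an evaluator of cost $A\ge1$, one can estimate $R$ within $12\epsilon$ with probability at least $1-\delta$, using a deterministic budget of $\lesssim A\log(1/\delta)$ queries. If the evaluator's queries depend only on $\gamma$ and its own random bits, all queries can be made in parallel.*

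The proof is in Appendix B.3. Applying Propositions 6 and 7 with $\epsilon/12$ in place of $\epsilon$ gives upper bounds that match (7) and Proposition 4. For Theorem 2, note that $\log(M/\epsilon)\asymp\log(1/\epsilon)$ when $k=2$ and $\rho\le1/\epsilon$. With (4), this proves Theorems 1 and 2.

## 4 Conclusion

At fixed radius and confidence, the rate $\sqrt{\log N/N}$ of [1] is the optimal rate for the $\chi^2$ robust cost when $N$ counts adaptive noisy rollouts. For this divergence, dangerous opponents are equally expensive to detect at every scale, and the expense cannot be shared between scales. For any other fixed power divergence, one end of the range of scales dominates and noise costs only a constant factor.

These results are worst-case over beliefs, and we have not optimized the constants or run experiments. We leave open the regime $\rho\to0$, and the parallel budget when $k\ne2$ or $\rho>1/\epsilon$.

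## A Lower bounds from rare opponents

### A.1 Proof of Proposition 3

If prototype $i$ has so far returned $+1$ a total of $u$ times and $-1$ a total of $v$ times, put

$$\Lambda_i(\Delta)=(1+\Delta)^u(1-\Delta)^v.$$

Under $P_\varnothing$ this is a bounded martingale with mean one, indexed by the total number of queries. The algorithm's choices cancel in the likelihood ratio, and the prior is a product. At termination, therefore,

$$\frac{dP_\ell}{dP_\varnothing}=\prod_i\big(1+p_\ell(\Lambda_i(\Delta_\ell)-1)\big).$$

Let $\zeta(z)=z-\log(1+z)$, and take all expectations under $P_\varnothing$. Since $\mathbb E\Lambda_i=1$,

$$\mathrm{KL}(P_\varnothing\|P_\ell)=\sum_i\mathbb E\,\zeta\big(p_\ell(\Lambda_i(\Delta_\ell)-1)\big).\tag{11}$$

Define $h(x)$ to be $0$ for $x\le2$, $(x-2)^2/2$ for $2\le x\le3$, and $x-5/2$ for $x\ge3$. For $x>0$ and $0<p\le1/2$,

$$\zeta(p(x-1))\le8p^2\zeta(x-1)+2p\,h(x).\tag{12}$$

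For $x\le4$, this follows from $\zeta(z)\le z^2$ on $[-1/2,\infty)$ and $\zeta(z)\ge z^2/8$ on $(-1,3]$. For $x\ge4$, the left side is at most $p(x-1)\le2p\,h(x)$.

For the first term of (12), each query contributes $-\frac12\log(1-\Delta^2)\le\Delta^2$ to the expectation of $-\sum_i\log\Lambda_i(\Delta)$. Hence

$$\sum_i\mathbb E\,\zeta(\Lambda_i(\Delta_\ell)-1)\le N\Delta_\ell^2.\tag{13}$$

For the second term, a query moves one value $\Lambda_i(\Delta)=x$ to $x(1\pm\Delta)$ with equal probabilities. The expected increase in $h$ is at most $x^2\Delta^2/2$. It vanishes unless $[x(1-\Delta),x(1+\Delta)]$ meets $[2,3]$. As $\Delta\le1/4$, the expected increase is at most $8\Delta^2\,\mathbf 1\{8/5\le x\le4\}$.

We claim that, for any $u$ and $v$, at most five indices $\ell$ have $\Lambda_i(\Delta_\ell)\in[8/5,4]$. Put $\alpha=u-v$ and $\beta=(u+v)/2$, so that

$$\log\Lambda_i(\Delta)=\alpha\operatorname{artanh}\Delta+\beta\log(1-\Delta^2).$$

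For $\Delta\le1/4$ we have $\Delta\le\operatorname{artanh}\Delta\le1.1\Delta$ and $\Delta^2\le-\log(1-\Delta^2)\le1.1\Delta^2$. Let $\Delta'$ be the largest of the $\Delta_\ell$ with $\Lambda_i(\Delta_\ell)>1$. If there is none, the claim is immediate. Otherwise $\alpha>0$ and $\beta\Delta'\le1.1\alpha$, which gives

$$\alpha\Delta/2\le\log\Lambda_i(\Delta)\le1.1\alpha\Delta\qquad\text{for }\Delta\le\Delta'/4.$$

For these $\Delta$, the condition $\Lambda_i(\Delta)\in[8/5,4]$ forces $\alpha\Delta\in[0.42,2.78]$, which allows at most three dyadic scales. At most two more lie in $(\Delta'/4,\Delta']$. This proves the claim.

Since $h(1)=0$, summing over queries gives

$$\sum_\ell\Delta_\ell^{-2}\sum_i\mathbb E\,h(\Lambda_i(\Delta_\ell))\le40N.$$

With (11)–(13), the sum in the proposition is at most $8N\sum_\ell p_\ell+80N\le88N$. ∎

### A.2 Proof of Lemma 1

Monotonicity follows from (3), and the upper bound follows by taking $\eta=0$ there. Moving total mass $t$ onto the prototypes of cost one is feasible in (1) when

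$$t^kp^{1-k}+(1-t)^k(1-p)^{1-k}\le1+\rho.$$

Since $M^{k-1}=1+\rho$, the choice $t=1$ is feasible at $p=1/M$.

For $p\le1/M$, take $t=\rho^{1/k}p^{1/a}=\mu(Mp)^{1/a}\le1$. If $t\ge p$, the first term equals $\rho$ and the second is at most $1$, so $g(p)\ge t$. If $t<p$, then $g(p)\ge p>t$. ∎

### A.3 Proof of Proposition 4

Take $w$ uniform, with $d$ at least a sufficiently large constant multiple of $M\epsilon^{-\max\{2,a\}}\log(1/\delta)$.

**Exact queries, exponent $a$:** Compare the all-zero costs with i.i.d. Bernoulli$(p)$ costs, where $p=2(3\epsilon/\mu)^a/M\le1/(2M)$. By Chernoff's bound and Lemma 1, the latter have $R\ge3\epsilon$ with probability at least $1-\delta$. The divergence of the all-zero transcript from the other is at most $-N\log(1-p)\le2Np$. By (5), $N\gtrsim M\epsilon^{-a}\log(1/\delta)$.

**Exact queries, exponent $2$:** By Lemma 1, $g$ increases by at least $1/2$ on $[2^{-a}/M,1/M]$. Split this interval into $\lfloor1/(6\epsilon)\rfloor$ pieces of equal length $\omega\asymp\epsilon/M$. On some piece $[p,p+\omega]$ the increase is at least $3\epsilon$.

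Compare i.i.d. Bernoulli costs with parameters $p-\omega$ and $p+2\omega$. Both parameters are of order $1/M$ and bounded away from $1$. By Chernoff's bound, the empirical frequencies are respectively at most $p$ and at least $p+\omega$, each with probability at least $1-\delta$. A correct estimator thus gives a test with both errors at most $2\delta$.

A query to a new prototype contributes divergence $\lesssim M\omega^2\asymp\epsilon^2/M$, and a repeated query contributes none. By (5), $N\gtrsim M\epsilon^{-2}\log(1/\delta)$.

**Parallel queries:** Use the instances (6) with $a=2$. Then $\nu=p_\ell\Delta_\ell^2\asymp\epsilon^2/M$ does not depend on $\ell$. Condition on the algorithm's random bits, which fix the number of rollouts of each prototype.

A prototype with $m$ rollouts contributes $D_\ell(m)=-\mathbb E\log(1-p_\ell+p_\ell\Lambda)$ to (11), where $\Lambda=\Lambda_i(\Delta_\ell)$. Using $\Lambda\ge0$ for the first bound below, and $\zeta(z)\le z^2$ with $\mathbb E\Lambda^2=(1+\Delta_\ell^2)^m$ for the second,

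$$D_\ell(m)\le\min\big\{2p_\ell,\ p_\ell^2(e^{m\Delta_\ell^2}-1)\big\}.$$

If $m\Delta_\ell^2\le\ell$, then $D_\ell(m)\le\nu m\,p_\ell e^\ell\le\nu m(e/4)^\ell$. If $\ell_1$ is the least $\ell\ge1$ with $m\Delta_\ell^2>\ell$, then

$$\sum_{\ell\ge\ell_1}\ell D_\ell(m)\lesssim\ell_1p_{\ell_1}\le\nu m.$$

It follows that $\sum_{\ell\ge1}\ell D_\ell(m)\lesssim\nu m$. Summing over prototypes and averaging over the random bits gives $\sum_\ell\ell\,\mathrm{KL}(P_\varnothing\|P_\ell)\lesssim\nu N$. By (5), the left side is $\gtrsim K^2\log(1/\delta)$, and $K\asymp\log(1/\epsilon)$. ∎

## B Estimation with rollout budgets

### B.1 Proof of Proposition 5

Let $t=\operatorname{dist}(x,T)$. By Hoeffding's inequality, an average of $n$ samples deviates from $x$ by at least $r$ with probability at most $2e^{-nr^2/2}$.

**The estimator $V$:** Let $Q_l$ be the bracket in (10) at level $l$. Taylor's theorem gives $|Q_l|\lesssim(Y'-Y'')^2/\Delta^2$. Moreover, $Q_l=0$ unless $Y'$ or $Y''$ deviates from $x$ by at least $t$. The Cauchy–Schwarz inequality and the sub-Gaussian bound on eighth moments give

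$$\mathbb EQ_l^2\lesssim(2^lm\Delta^2)^{-2}e^{-mt^2/4}\le4^{-l}e^{-mt^2/4}.$$

Also $\mathbb Ef(\bar Y)^2\lesssim e^{-mt^2/2}$. Since $\sum_l4^{-l}/\pi_l<\infty$ and $m\ge32J/r_0^2$,

$$\mathbb EV^2\lesssim e^{-mt^2/4}\le e^{-8J(t/r_0)^2}.\tag{14}$$

This implies the stated second-moment bound, because $x<\Delta/4$ forces $t>r_0$.

Write $\bar Y_n$ for an average of $n$ samples. Then $\mathbb EQ_l=\mathbb Ef(\bar Y_{2^lm})-\mathbb Ef(\bar Y_{2^{l-1}m})$. The sum telescopes, so $\mathbb EV=\lim_n\mathbb Ef(\bar Y_n)=f(x)$. The expected number of samples is $m+m\sum_l2^l\pi_l\lesssim J/\Delta^2$.

**Moments of $U$:** For the analysis, imagine running every test even after a stop. Then $U$ is $V$ times a product $W$ of independent factors with values in $\{0,1,32\}$, and $W$ is independent of $V$. Each factor has mean $1$ and second moment $1+31\,\mathbb P(\text{alarm})\le32$. In particular $\mathbb EU=f(x)$.

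A test $(r,n)$ with $r\ge t$ raises an alarm with probability at most $2e^{-5n}\le32^{-n}$. Each value of $n$ occurs at most twice, so these tests together contribute a bounded factor to $\mathbb EW^2$.

If $t\le r_0$, every test is of this kind. Then $\mathbb EU^2\lesssim1$, and also $x\ge\Delta/4$.

If $z=t/r_0>1$, at most $J+\log_2z\le2Jz^2$ tests have $r<t$. Hence $\mathbb EW^2\lesssim32^{2Jz^2}\le e^{7Jz^2}$, and (14) gives $\mathbb EU^2\lesssim e^{-J}$.

**Cost of $U$:** All radii are at most $B\asymp1$, so rounding sample sizes changes only constants. If $t<3r_0$, then $x\in[\Delta/4,5\Delta]$. Even running every step then costs $\lesssim J^2/\Delta^2$ in expectation.

Otherwise, let $i_*\ge0$ be the largest integer with $3r_{i_*}\le t$. Since $t\le2B$, we have $r_{i_*}\le B$. A test with $3r\le t$ misses its alarm with probability at most $1/32$, so the algorithm survives it with probability at most $1/16$. The expected cost, multiplied by $\Delta^2$, is therefore at most a constant times

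$$\sum_{i>i_*}i4^{-i}+\sum_{1\le i\le i_*}16^{-(i_*-i)}i4^{-i}+16^{-i_*}\Big(\sum_{n=1}^Jn16^{1-n}+J16^{-J}\Big)\lesssim(i_*+1)4^{-i_*}.$$

The right side is $\lesssim2^{-3i_*/2}$. Finally, $1+|x|/\Delta\le5+t/\Delta\lesssim2^{i_*}$. ∎

### B.2 Proof of Proposition 6

Fix an admissible triple, and write $Z=X-\eta$ and $S=S(\eta)$. Each evaluator forms an estimate $\hat F$ of $S^a=M\mathbb EZ_+^a$ and returns $\hat S=\hat F_+^{1/a}$. Since $|u^a-S^a|\ge|u-S|\max\{u,S\}^{a-1}$ for $u\ge0$,

$$|\hat F-S^a|\le\gamma\max\{S,\gamma\}^{a-1}\quad\Longrightarrow\quad|\hat S-S|\le\gamma.\tag{15}$$

Below, $\lambda$ is a sufficiently large integer depending only on $b$. By Chebyshev's inequality and $s\le5\max\{S,\gamma\}$, an unbiased $\hat F$ suffices if

$$\operatorname{Var}\hat F\lesssim\gamma^2s^{2a-2}/\lambda,\tag{16}$$

with an implied constant independent of $\lambda$.

**Tail bounds:** Let $\tau(\Delta)=M\,\mathbb P(Z\ge\Delta/4)$. Summing a geometric series inside the expectation gives, over any dyadic family of scales,

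$$\sum_\Delta\Delta^a\tau(\Delta)\lesssim S^a\le s^a.\tag{17}$$

Next, $z_+^a-(z-r)_+^a\ge r^a\mathbf 1\{z\ge r\}$ for $r>0$. With $r=\Delta/4$, this gives

$$r^a\tau(\Delta)\le S(\eta)^a-S(\eta+r)^a\le as^{a-1}\big(G(\eta)-G(\eta+r)+r\big).$$

Admissibility gives $G(\eta)-G(\eta+r)\le30\gamma$. Therefore

$$\Delta^a\tau(\Delta)\lesssim s^{a-1}\max\{\Delta,\gamma\}.\tag{18}$$

**Part 1, construction:** Let $\theta=\frac12\min\{a-1,1\}\asymp1$. For each scale $\Delta=2^\ell s\le B$ with $\ell\in\mathbb Z$, define

$$n(\Delta)=\frac{\lambda M}{\gamma^2}\begin{cases}\Delta^as^{2-a},&\Delta\ge s,\\ \Delta\max\{\Delta,\gamma\}(\Delta/s)^\theta,&\Delta<s,\end{cases}\qquad y(\Delta)=\begin{cases}s^{a+1}/\Delta,&\Delta\ge s,\\ s^{a-1}\max\{\Delta,\gamma\},&\Delta<s.\end{cases}$$

Let $J(\Delta)$ be the least positive integer $J$ with $M\Delta^ae^{-J}\le y(\Delta)$.

Independently at each scale, take a Poisson number of draws with mean $n(\Delta)$. For each draw, run Algorithm 1 with $J=J(\Delta)$ on its rollouts minus $\eta$. Let $\hat F$ be the sum of $M\Delta^aU/n(\Delta)$ over all scales and draws. There are finitely many draws almost surely, because $\sum_\Delta n(\Delta)<\infty$.

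**Part 1, accuracy:** The variance formula for Poisson sums and Proposition 5 give

$$\operatorname{Var}\hat F\lesssim\sum_\Delta\frac{M\Delta^a}{n(\Delta)}\big(\Delta^a\tau(\Delta)+y(\Delta)\big).$$

For $\Delta\ge s$, the prefactor equals $\gamma^2s^{a-2}/\lambda$, and the parentheses sum to $\lesssim s^a$ by (17). For $\Delta<s$, inequality (18) bounds the summand by a constant times

$$\lambda^{-1}\gamma^2s^{2a-2}(\Delta/s)^{a-1-\theta}.$$

This is summable because $a-1-\theta\ge\theta$, so (16) holds. The centered series converges in $L^2$, and by (9) the means sum to $S^a$. Scales above $B$ contribute nothing, since $Z\le B$. Thus $\hat F$ is unbiased.

**Part 1, cost:** We first show that

$$\mathbb P(Z\ge\Delta/4)\lesssim e^{-J(\Delta)/2}.\tag{19}$$

This is trivial when $J(\Delta)=1$. Otherwise, minimality gives $y(\Delta)/(M\Delta^a)<e^{1-J(\Delta)}$. For $\Delta<s$, (19) then follows from (18). For $\Delta\ge s$, it follows from

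$$\mathbb P(Z\ge\Delta/4)\lesssim M^{-1}(s/\Delta)^a\le\big(M^{-1}(s/\Delta)^{a+1}\big)^{1/2}=\Big(\frac{y(\Delta)}{M\Delta^a}\Big)^{1/2}.$$

The density of $Z$ is at most $1/\epsilon$. So $\mathbb E(1+|Z|/\Delta)^{-3/2}$ and $p=\mathbb P(\Delta/4\le Z\le5\Delta)$ are both $\lesssim\min\{1,\Delta/\epsilon\}$. By (19), $J(\Delta)^2p^{\theta/2}\lesssim1$. Proposition 5 now bounds the expected cost of one draw by a constant times

$$\Delta^{-2}\min\{1,\Delta/\epsilon\}^{1-\theta/2}.$$

Multiply by $n(\Delta)$, sum over scales, and use $s\ge\gamma\ge\epsilon$. The total is at most a constant times

$$\frac M{\gamma^2}\Bigg[\sum_{s\le\Delta\le B}\Big(\frac\Delta s\Big)^{a-2}+\sum_{\gamma\le\Delta<s}\Big(\frac\Delta s\Big)^\theta+\Big(\frac\gamma\epsilon\Big)^{1-\theta/2}\sum_{\Delta<\gamma}\Big(\frac\Delta\gamma\Big)^{\theta/2}\Bigg].$$

The bracket is $\lesssim\Xi(\epsilon/B)+1+\gamma/\epsilon\lesssim\Xi(\epsilon)\gamma/\epsilon$. This proves Part 1.

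**Part 2:** Take a Poisson number of draws with mean $n=\lambda Ms^{2-a}/\gamma^2$, and let $\hat F$ be the sum of $MZ_+^a/n$ over the draws. It is unbiased, with variance at most $MB^as^a/n$. So (16) holds.

If $a\ge2$, then $n\lesssim M\gamma^{-a}\le M\epsilon^{-a}\cdot\epsilon/\gamma$. If $a<2$, admissibility gives $S\le G^*+30\gamma-\eta\le B+30\gamma$, so $s\lesssim1+\gamma$. Hence $n\lesssim M(1+\gamma)/\gamma^2\lesssim M\epsilon^{-2}\cdot\epsilon/\gamma$.

**Part 3:** Here $a=2$ and $M=\kappa^2$. Use the scales $\Delta=2^\ell\gamma/(8\kappa)\le B$ with $\ell\ge0$, and set $J=\lceil\log(2+MB^2/\gamma^2)\rceil$. At scale $\Delta$, average the unscreened estimator $V$ over $\lambda4^\ell=64\lambda M\Delta^2/\gamma^2$ draws. Let $\hat F$ be the sum of these averages with weights $M\Delta^2$. The queries depend on neither $\eta$, nor $s$, nor any answer.

The omitted small scales in (9) sum to at most $x_+^2\mathbf 1\{x\le\gamma/(4\kappa)\}$. The bias of $\hat F$ is therefore at most $\gamma^2/16$ in absolute value. By Proposition 5 and (17),

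$$\operatorname{Var}\hat F\lesssim\frac{\gamma^2}\lambda\sum_\Delta\big(\Delta^2\tau(\Delta)+M\Delta^2e^{-J}\big)\lesssim\frac{\gamma^2(S^2+\gamma^2)}\lambda.$$

So the hypothesis of (15) holds with probability at least $9/10$. Each scale costs $\lesssim MJ/\gamma^2$ in expectation. Both $J$ and the number of scales are $\lesssim\log(M/\epsilon)$, which gives the stated cost. ∎

### B.3 Proof of Proposition 7

Call $G(\eta)-G^*$ the *excess* of $\eta$. Say that a level-$j$ call is *accurate* if its error is at most $\gamma_j$. Fix a minimizer $\eta^*\in[2-B,2]$. We first follow Algorithm 2 for as long as all completed calls are accurate.

**Correctness:** If the left quarter is deleted at level $j$, then $G(\eta_1)-G(\eta_2)\ge\gamma_j\ge\epsilon$. By convexity $\eta^*>\eta_1$, and the new endpoint $\eta_1$ has excess at least $\epsilon$. The right side is symmetric, so $\eta^*$ stays in the interval.

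Let $D=\max\{G(\eta_1),G(\eta_3)\}-G(\eta_2)\ge0$. Since $|\eta^*-\eta_2|$ is at most twice the spacing of the three points, convexity bounds the excess of $\eta_2$ by $2D$. All three points therefore have excess at most $3D$.

If nothing is deleted at level $j$, then $D<5\gamma_j$. So whenever an epoch reaches level $j$, all three points have excess at most $30\gamma_j$. At the top level this follows from (8).

Below the top level, the chosen $s$ satisfies $\max\{S,\gamma_j\}\le s\le S+4\gamma_j$. At the top level, $s=\gamma_j\ge S$ by (8). Every call is therefore admissible. At termination $D<5\epsilon$, so $|\hat G_2-G^*|\le11\epsilon$ and $|\hat G_2-R|\le12\epsilon$.

**Number of calls:** A left deletion multiplies the distance from the left endpoint to $\eta^*$ by at most $3/4$. By convexity, it also multiplies that endpoint's excess by at most $3/4$. The same holds on the right.

An epoch that reaches level $j$ and ends in a deletion creates an endpoint with excess in $[\epsilon,30\cdot2^j\epsilon]$. Counting both sides and the current epoch, the number of epochs that reach level $j$ is at most

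$$1+2\big(1+\log_{4/3}(30\cdot2^j)\big)\le27(j+1).$$

So the algorithm does not abort. It terminates because every epoch reaches level $j_{\max}$.

**Probability and budget:** A first inaccurate call has admissible input. The probability that one occurs is thus at most

$$\sum_{j\ge0}81(j+1)\,10^{-4}2^{-j}<1/20.$$

Count queries until the algorithm ends or completes its first inaccurate call. The expected count is $\lesssim\sum_j(j+1)^22^{-j}A\lesssim A$. Stop the algorithm, with an arbitrary output, when it has used twenty times this bound. By Markov's inequality, the stopped algorithm has error at most $12\epsilon$ with probability at least $9/10$. The median of $O(\log(1/\delta))$ independent runs has the required confidence.

**Parallel queries:** Suppose the evaluator's queries depend only on $\gamma$ and its random bits. For every $j$, schedule independent data for all $81(j+1)$ possible level-$j$ calls in advance. The expected size of the schedule is again $\lesssim A$. Give up on the run if the size exceeds twenty times that bound.

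Otherwise, make all the queries and run Algorithm 2, giving each call an unused data set of its level. That data set is independent of the call's input, so the same error bound holds. The $O(\log(1/\delta))$ runs can all be scheduled together. ∎
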